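# How Loose Can the Nesting Number Bound for Pliable Index Coding Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In pliable index coding (PICOD), a server broadcasts functions of $m$ messages so that every client learns some message it does not have. Sowjanya and Krishnan showed that the optimal length $\beta$ is at least the nesting number $\eta$ of the problem. We study how large the optimal length can be when $\eta\le k$, with no restriction on the number of clients. When the field can be chosen freely, we prove that $\beta\le\lfloor k(m+1)/(k+1)\rfloor$. This value is attained whenever $\lceil (m+1)/(k+1)\rceil$ is a prime power, and it is asymptotically tight as $m/k\to\infty$. So, for fixed $k$ and large $m$, a fraction of about $1/(k+1)$ of the $m$ uncoded transmissions can always be saved, and in general no more. Over a fixed field $\mathbb F_q$, we show that the corresponding fraction is exponentially small in $k$. With $\kappa=1-1/q$, it is $\Theta_q(\kappa^k)$ for scalar linear schemes, and lies between $\Omega_q(\kappa^k)$ and $O_q(k\kappa^{k/2})$ for arbitrary schemes.

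## I. Introduction

*Pliable index coding* (PICOD) was proposed by Brahma and Fragouli [1] as a relaxation of the index coding problem of Birk and Kol [2]. A server holds $m$ messages and broadcasts to $n$ clients, each of which knows some of the messages. A client is satisfied once it decodes any one message from its *request set*, the set of messages it lacks. The aim is to minimize the number of transmissions, called the *length*.

Several achievability results apply to all PICOD problems. Song and Fragouli [3] construct schemes of length $O(\log^2 n)$. Krishnan, Mathew and Kalyanasundaram [4] obtain schemes from conflict-free colorings. In [5], the length is bounded by the largest number of request sets that share a message. None of these guarantees improves on $m$ when the clients are sufficiently numerous.

On the converse side, Liu and Tuninetti [6] solved several *complete-$\Sigma$* problems, in which the side-information sets are all the sets with sizes in $\Sigma$. Ong et al. [7], [8] gave general converses through decoding chains. Sowjanya and Krishnan [9] defined the *nesting number* $\eta(\mathcal H)$ of a problem $\mathcal H$ and proved that $\beta(\mathcal H)\ge\eta(\mathcal H)$. They found classes where this bound is tight, and also three-client problems with $\eta=1$ and $\beta=2$. A larger gap follows from [6]: a single complete layer has $\eta=1$ and can have $\beta=\lfloor (m+1)/2\rfloor$.

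We ask by how much any converse can improve on the nesting number. To our knowledge, no upper bound on $\beta$ in terms of $\eta$ and $m$ was previously known, apart from $\beta\le m$.

Section II sets up the model, and Subsection III-A recalls the nesting number. Subsection III-B states the two main results. Theorem 1 treats an unrestricted field, and is exact under a prime-power condition. Theorem 2 treats a fixed field, with $k$ fixed and $m\to\infty$. It is tight up to a factor depending only on $q$ for scalar linear schemes, and up to a factor of two in the exponent for arbitrary schemes. Subsection III-C gives the scheme behind both theorems. Subsections III-D and III-E construct the problems that need long schemes. Section IV concludes, and the longer proofs are in the appendices.

*Notation:* We write $[m]=\{1,\dots,m\}$ and $R\setminus j=R\setminus\{j\}$. For $x,y\in\mathbb F_q^m$, let $X(x,y)=\{i:x_i\ne y_i\}$. Throughout, $\kappa=1-1/q$. The entropy $H$ is in nats. The $q$-ary entropy function is
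$$h_q(t)=t\log_q(q-1)-t\log_q t-(1-t)\log_q(1-t).$$
It is concave and increases from $0$ to $1$ on $[0,\kappa]$. Except for field sizes, we count $1$ as a prime power.

## II. System Model and Hypergraph Representation

A PICOD problem is a hypergraph $\mathcal H$ on $[m]$ whose edges are the side-information sets $S\subsetneq[m]$. We identify each client with its request set $R=[m]\setminus S$. For $B\subseteq[m]$, the problem $\mathcal H[B]$ keeps only the clients with $R\subseteq B$.

A scheme of length $\ell$ over $\mathbb F_q$ has an encoder $\mathsf E:\mathbb F_q^m\to\mathbb F_q^\ell$ and a decoding choice $D(R)\in R$ for each client. For every message vector $x$, client $R$ must recover $x_{D(R)}$ from $\mathsf E(x)$ and $(x_i:i\notin R)$. The scheme is *(scalar) linear* if $\mathsf E$ is $\mathbb F_q$-linear. The least length is $\beta_q(\mathcal H)$, the least linear length is $\beta_q^{\rm lin}(\mathcal H)$, and $\beta(\mathcal H)=\min_q\beta_q(\mathcal H)$.

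We call $X(x,y)$ a *confusable set* if $x\neq y$ and $\mathsf E(x)=\mathsf E(y)$. All our converses start from the following observation.

**Lemma 1.** *In any scheme, no request set is a union of confusable sets.*

*Proof.* Otherwise $D(R)\in X(x,y)\subseteq R$ for some client $R$ and some confusable set $X(x,y)$. This client has the same observations under $x$ and $y$, although $x_{D(R)}\ne y_{D(R)}$. ∎

## III. The Largest Optimal Length for a Given Nesting Number

### A. The converse from [9]

We state the definition from [9] in terms of request sets.

**Definition 1.** Nonempty families $\mathcal R_1,\dots,\mathcal R_L$ of request sets form a *nested collection* if, for all $i<L$, $R\in\mathcal R_i$ and $j\in R$, some $R'\in\mathcal R_{i+1}$ satisfies $R'\subseteq R\setminus j$. The *nesting number* $\eta(\mathcal H)$ is the largest such $L$. It is $0$ if there are no clients.

Theorem 1 of [9] gives $\beta(\mathcal H)\ge\eta(\mathcal H)$. We use two simple properties of $\eta$.

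**Lemma 2.**

*(a) Every request set $R$ contains an index $j$ with $\eta(\mathcal H[R\setminus j])<\eta(\mathcal H)$.*

*(b) Let $\rho:2^{[m]}\to\{0,\dots,k\}$ be nondecreasing under inclusion. If every request set $R$ contains an index $j$ with $\rho(R\setminus j)<\rho(R)$, then $\eta(\mathcal H)\le k$.*

*Proof.* (a) Otherwise every $\mathcal H[R\setminus j]$ has a nested collection with $\eta(\mathcal H)$ levels. Merge these level by level and put $\{R\}$ in front. The result is a nested collection of $\mathcal H$ with $\eta(\mathcal H)+1$ levels, a contradiction.

(b) Start at any $R_1\in\mathcal R_1$, and repeatedly apply Definition 1 with the index supplied by the hypothesis. This gives request sets with $k\ge\rho(R_1)>\dots>\rho(R_L)\ge1$. ∎

### B. Main results

Let $\beta(m,k)$, $\beta_q(m,k)$ and $\beta_q^{\rm lin}(m,k)$ be the maxima of the corresponding lengths over all problems with $m$ messages and $\eta\le k$.

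**Theorem 1.** *Let $1\le k\le m$ and $g=\lceil (m+1)/(k+1)\rceil$. Let $\bar g$ be the smallest prime power with $\bar g\geq g$. Then*
$$m+1-\bar g\ \le\ \beta(m,k)\ \le\ m+1-g=\Big\lfloor\frac{k(m+1)}{k+1}\Big\rfloor .$$
*The upper bound is achieved by linear schemes over every field with $q\ge m$.*

In particular, every problem satisfies
$$\eta(\mathcal H)\le\beta(\mathcal H)\le\frac{\eta(\mathcal H)}{\eta(\mathcal H)+1}\,(m+1).$$
The two sides of Theorem 1 agree when $g$ is a prime power. In general, $\bar g/g\to1$ as $g\to\infty$ by the prime number theorem.

**Theorem 2.** *Fix a field size $q$ and an integer $k\ge1$. As $m\to\infty$,*
$$\frac{\kappa^k}{8q^2\ln q}-o(1)\ \le\ 1-\frac{\beta_q^{\rm lin}(m,k)}{m}\ \le\ \kappa^k+o(1),\tag{1}$$
$$\frac{\kappa^k}{8q^2\ln q}-o(1)\ \le\ 1-\frac{\beta_q(m,k)}{m}\ \le\ h_q\big(\kappa^{1+k/2}\big)+o(1).\tag{2}$$

We have $h_q(\kappa^{1+k/2})=O_q(k\kappa^{k/2})$, which is less than $1/(k+1)$ for large $k$. Hence no fixed field achieves the upper bound of Theorem 1 for all problems, even with nonlinear schemes. For binary linear schemes this is already visible at $k=2$. Some problems then need $(3/4-o(1))m$ transmissions, while $2(m+1)/3$ always suffice over a large field.

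### C. A scheme for problems with small nesting number

For $B\subseteq[m]$, let $s(B)$ be the largest size of a request set contained in $B$, or $0$ if there is none.

**Lemma 3.** *Suppose a linear code in $\mathbb F_q^B$ has dimension $r$ and no nonzero word of weight at most $s(B)$. Then $\beta_q^{\rm lin}(\mathcal H)\le m-r$.*

*Proof.* Send the messages outside $B$ uncoded, and send the $|B|-r$ syndrome symbols of the messages in $B$. A client with $R\not\subseteq B$ receives a new message uncoded. A client with $R\subseteq B$ lacks at most $s(B)$ messages, and the syndrome determines all of them. ∎

Combinations of uncoded and MDS-coded transmissions are standard in PICOD [1], [6], [7]. The new point is that a small nesting number forces a good choice of $B$, which we find by the following descent.

Put $B_0=[m]$, and write $m_i=|B_i|$ and $s_i=s(B_i)$. If $s_i>0$, take a request set $R\subseteq B_i$ of size $s_i$. Apply Lemma 2(a) to $\mathcal H[B_i]$ to obtain $j\in R$, and put $B_{i+1}=R\setminus j$. The nesting number drops at every step, so the descent stops at some index $L\le\eta(\mathcal H)$, with
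$$m_0=m,\qquad m_{i+1}=s_i-1\quad(i<L),\qquad s_L=0.\tag{3}$$
Appendices A and B show that one of the sets $B_i$ gives the savings claimed in Theorems 1 and 2.

Choosing a largest request set is the greedy rule that Algorithm 1 of [9] uses to find converses. The counting in Appendix A resembles a standard upper bound on Ramsey numbers of Boolean lattices [10]. Since each $B_i$ is either $[m]$ or of the form $R\setminus j$, it suffices to examine $mn+1$ candidates for $B$.

### D. Complete-$\Sigma$ problems that meet the upper bound

**Lemma 4.** *Let $g\le m$ be a prime power. Let the request sets of $\mathcal H$ be all nonempty subsets of $[m]$ whose size is divisible by $g$. Then $\eta(\mathcal H)=\lfloor m/g\rfloor$, and $\beta_q(\mathcal H)=m-g+1$ for every $q$.*

The proof is in Appendix A. It is close in spirit to a theorem of Alon et al. [11], who find a union of size $0$ modulo a prime power in any hypergraph with many edges relative to its maximum degree. We use the absence of a small hitting set in place of their degree condition.

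**Example 1.** Take $m=8$ and $g=3$, which gives the complete-$\{2,5\}$ problem. Its nesting number is $2$. A single layer with side-information size $s$ has optimal length $\min(s+1,m-s)$ [6, Theorem 2], so either layer alone needs $3$ transmissions. Lemma 4 gives $\beta=6$. By Theorem 1, no problem with eight messages and nesting number $2$ needs more. ∎

### E. Problems that are harder over a fixed field

A scheme of length $\ell$ maps some set $\mathcal C$ of at least $q^{m-\ell}$ message vectors to a single codeword. We want a problem in which every large $\mathcal C$ contains $x,y$ such that $X(x,y)$ is a request set. We first place a well-behaved distribution on an arbitrary $\mathcal C$.

**Lemma 5.** *Let $\lambda>0$. Every nonempty $\mathcal C\subseteq\mathbb F_q^m$ supports a distribution $\mu$ with the following properties, where $x\sim\mu$.*

*(i) $H(\mu)\ge\ln|\mathcal C|-\lambda qm$.*

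*(ii) If $f(x)=\sum_i f_i(x_i)$ with $f_i:\mathbb F_q\to[0,1]$, then $\Pr[|f(x)-\mathbb Ef|\ge t]\le2e^{-\lambda t^2/(qm)}$ for all $t>0$.*

*(iii) For all $y\in\operatorname{supp}\mu$ and $T\subseteq[m]$, we have $\Pr[T\subseteq X(x,y)]\le e^{-\lambda|T|}$.*

The proof is in Appendix C. Giving up a little entropy to remove correlations is a known idea; see, for example, [12].

Given $\lambda$, fix one such distribution $\mu_{\mathcal C}$ for each $\mathcal C$. For independent $x,y\sim\mu_{\mathcal C}$, put
$$p_i=\Pr[x_i\ne y_i]\le\kappa,\qquad \delta(\mathcal C)=\frac1m\sum_{i=1}^m p_i .$$
A family $\mathcal T$ of nonempty subsets of $[m]$ *catches* $\mathcal C$ if, for some $x,y\in\mathcal C$, the set $X(x,y)$ contains exactly one member of $\mathcal T$.

**Lemma 6.** *Fix $q$, $\lambda>0$ and $0<\delta_0<\delta_1\le\kappa$. The following hold for all sufficiently large $m$.*

*(a) If $\delta_0>\sqrt\kappa\,\delta_1$, then a single family catches every $\mathcal C$ with $\delta(\mathcal C)\in[\delta_0,\delta_1]$.*

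*(b) If $\delta_0>\kappa\,\delta_1$, then a single family catches every linear subspace $\mathcal C$ with $\delta(\mathcal C)\in[\delta_0,\delta_1]$.*

The proof is in Appendix D. The family consists of the terms of a random monotone DNF formula, a construction due to Talagrand [13]. The union bound over samples is similar to those used for random Cayley graphs [14].

Making every set that contains exactly one member of $\mathcal T$ a request set costs only one level of nesting. By Lemma 6, this one level excludes a whole multiplicative range of values of $\delta(\mathcal C)$. Appendix E combines $k$ consecutive ranges to obtain the upper bounds in (1) and (2).

## IV. Conclusion

The nesting number was introduced as a converse, but it also guarantees a saving of transmissions. For fixed $k$ and large $m$, the worst-case saved fraction at nesting number at most $k$ is about $1/(k+1)$ over large fields. Over any fixed field it is exponentially small in $k$.

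Two gaps remain. First, we do not know whether the upper bound in Theorem 1 is always attained when $g$ is not a prime power. It is attained for $k=1$, by [6]. Second, for nonlinear schemes over a fixed field, we have only placed the base of the exponential between $\kappa$ and $\sqrt\kappa$.

## Appendix A. Proofs of Lemma 4 and Theorem 1

*Proof of Lemma 4.* The layers of request sets, in decreasing order of size, form a nested collection with $\lfloor m/g\rfloor$ levels. Lemma 2(b) with $\rho(B)=\lfloor|B|/g\rfloor$ shows that none is longer. Sending any $m-g+1$ messages uncoded satisfies all clients.

Suppose some scheme has length $\ell\le m-g$. List its confusable sets as $X_1,\dots,X_N$. For $I\subseteq[N]$, put $U_I=\bigcup_{i\in I}X_i$.

Let $Z\subseteq[m]$ with $|Z|\le g-1$. Since $q^{\ell+|Z|}<q^m$, two distinct message vectors have the same encoding and agree on $Z$. Hence the set $J=\{i:X_i\cap Z=\emptyset\}$ is nonempty, and
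$$\sum_{I\subseteq[N]}(-1)^{|I|}\,\mathbf 1[U_I\cap Z=\emptyset]=\sum_{I\subseteq J}(-1)^{|I|}=0 .$$
Summing over all $Z$ of size $j$ gives $\sum_I(-1)^{|I|}\binom{m-|U_I|}{j}=0$ for $0\le j\le g-1$. The polynomials $\binom{m-u}{j}$ span all polynomials in $u$ of degree at most $g-1$. Therefore
$$\sum_{I\subseteq[N]}(-1)^{|I|}P(|U_I|)=0,\qquad\text{where } P(u)=\binom{u+g-1}{g-1}.\tag{4}$$

Let $g$ be a power of the prime $p$. As formal power series,
$$\sum_{u\ge0}P(u)z^u=(1-z)^{-g}\equiv(1-z^g)^{-1}\pmod p,$$
so $p\mid P(u)$ whenever $g\nmid u$. For $I\ne\emptyset$, the set $U_I$ is nonempty and, by Lemma 1, is not a request set. Thus $g\nmid|U_I|$. The sum in (4) is then congruent to $P(0)=1$ modulo $p$, a contradiction. ∎

*Proof of Theorem 1.* Let $\eta(\mathcal H)\le k$ and run the descent of Subsection III-C. By (3),
$$\sum_{i=0}^{L}(m_i-s_i+1)=m+1 .$$
There are at most $k+1$ summands, so $m_i-s_i\ge g-1$ for some $i$. For $q\ge m$, there is a Reed–Solomon code on $B_i$ of dimension $m_i-s_i$ with no nonzero word of weight at most $s_i$. Lemma 3 gives $\beta_q^{\rm lin}(\mathcal H)\le m+1-g$.

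The lower bound is trivial if $\bar g>m$. Otherwise, apply Lemma 4 with $\bar g$. Since $m<(k+1)\bar g$, the resulting problem has nesting number at most $k$. ∎

## Appendix B. Proof of the Lower Bounds in Theorem 2

Let $\eta(\mathcal H)\le k$ and run the descent. Put $r=m-\beta_q^{\rm lin}(\mathcal H)$ and $c=\sqrt{(r\ln q)/2}$. We claim that, for $0\le i\le L$,
$$\sqrt{\kappa m_i}-\sqrt{s_i}\le c/\sqrt\kappa .\tag{5}$$

This is trivial unless $s_i<\kappa m_i$. In that case we use the Gilbert–Varshamov argument. Take a maximal linear code in $\mathbb F_q^{B_i}$ with no nonzero word of weight at most $s_i$. By Lemma 3, its dimension is at most $r$. By maximality, the Hamming balls of radius $s_i$ around its words cover $\mathbb F_q^{B_i}$. Hoeffding's inequality then gives
$$q^{-r}\le\Pr[\mathrm{Bin}(m_i,\kappa)\le s_i]\le e^{-2(\kappa m_i-s_i)^2/m_i}.$$
Thus $\kappa m_i-s_i\le c\sqrt{m_i}$. Dividing by $\sqrt{\kappa m_i}+\sqrt{s_i}$ proves (5).

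Set $m_{L+1}=0$. By (3), $\sqrt{s_i}\le\sqrt{m_{i+1}}+1$ for all $i\le L$. So (5) gives $\sqrt{m_i}\le\sqrt{m_{i+1}/\kappa}+(c+1)/\kappa$. Iterating,
$$\sqrt m\le\frac{c+1}{\kappa}\sum_{i=0}^k\kappa^{-i/2}\le\frac{(c+1)\kappa^{-k/2}}{\kappa(1-\sqrt\kappa)}\le4q(c+1)\kappa^{-k/2}.$$
The last step uses $\kappa\ge1/2$ and $1-\sqrt\kappa\ge1/(2q)$. It follows that
$$r=\frac{2c^2}{\ln q}\ge \frac{m\kappa^k}{8q^2\ln q}-O(\sqrt m).$$
This is the lower bound in (1). The one in (2) follows because $\beta_q\le\beta_q^{\rm lin}$. ∎

## Appendix C. Proof of Lemma 5

Let $\phi(x)\in\{0,1\}^{[m]\times\mathbb F_q}$ have a $1$ in position $(i,a)$ exactly when $x_i=a$. For a distribution $\nu$ on $\mathcal C$, let $v(\nu)=\mathbb E_\nu\phi(x)$, and let $z(\nu)$ be the number of nonzero entries of $v(\nu)$. Then $\|v(\nu)\|_2^2\le m\le z(\nu)\le qm$.

Choose $\mu$ to maximize
$$F(\nu)=H(\nu)+\lambda\|v(\nu)\|_2^2-\lambda z(\nu).$$
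A maximizer exists because $F$ is upper semicontinuous on a compact simplex. Comparison with the uniform distribution gives $H(\mu)\ge F(\mu)\ge\ln|\mathcal C|-\lambda qm$. This proves (i).

Among distributions with the same support as $\mu$, the function $z$ is constant and $F$ is smooth. The Lagrange condition therefore gives a constant $c_0$ such that
$$\ln\mu(x)=c_0+2\lambda\langle v(\mu),\phi(x)\rangle\qquad(x\in\operatorname{supp}\mu).$$
Let $A$ be an event with $\mu(A)>0$, and let $\nu$ be $\mu$ conditioned on $A$. The last identity gives
$$H(\nu)-H(\mu)=\ln\mu(A)-2\lambda\langle v(\mu),v(\nu)-v(\mu)\rangle .$$
Substituting this into $F(\nu)\le F(\mu)$, we get
$$\ln\frac1{\mu(A)}\ \ge\ \lambda\|v(\nu)-v(\mu)\|_2^2+\lambda\big(z(\mu)-z(\nu)\big).\tag{6}$$
Both terms on the right are nonnegative. Events of probability zero satisfy the claimed bounds trivially, so we may apply (6) below.

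For (ii), write $f(x)=\langle u,\phi(x)\rangle$ with $\|u\|_2^2\le qm$. Let $A$ be either $\{f\ge\mathbb Ef+t\}$ or $\{f\le\mathbb Ef-t\}$. By Cauchy–Schwarz, $\|v(\nu)-v(\mu)\|_2^2\ge t^2/(qm)$, and (6) gives the bound.

For (iii), let $A=\{x:T\subseteq X(x,y)\}$. The entries $(i,y_i)$ with $i\in T$ are nonzero in $v(\mu)$ and zero in $v(\nu)$. Hence $z(\mu)-z(\nu)\ge|T|$, and (6) gives the bound. ∎

## Appendix D. Proof of Lemma 6

Choose constants $\theta\in(\delta_1,1)$ and $\alpha\in(\sqrt\kappa,1)$ such that
$$\delta_0/\theta>\alpha\ \text{ in case (a)},\qquad \delta_0/\theta>\alpha^2\ \text{ in case (b)}.\tag{7}$$
This is possible by taking $\theta$ close to $\delta_1$ and $\alpha$ close to $\sqrt\kappa$. Call $\mathcal C$ *relevant* if $\delta(\mathcal C)\in[\delta_0,\delta_1]$. All $o(1)$ terms below are uniform over relevant $\mathcal C$.

Let $w=\lfloor m^{1/3}\rfloor$. Put each $w$-subset of $[m]$ into $\mathcal T$ independently with probability $\theta^{-w}/\binom mw$, which is less than $1$ for large $m$. Call the members of $\mathcal T$ *terms*. The expected number $N(X)$ of terms inside a set $X$ satisfies
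$$\Big(\frac{|X|-w}{\theta m}\Big)^w\le N(X)\le\Big(\frac{|X|}{\theta m}\Big)^w,\tag{8}$$
where the lower bound assumes $|X|\ge w$.

A *$K$-sample* is a list $x^1,\dots,x^K,y^1,\dots,y^K$ of vectors in $\mathbb F_q^m$. Write $X_{ab}=X(x^a,y^b)$. The sample is *spread* if there is a $\delta\in[\delta_0,\delta_1]$ such that, for all $(a,b)\ne(c,d)$,
$$\big||X_{ab}|-\delta m\big|\le4m^{3/4},\qquad|X_{ab}\cap X_{cd}|\le\kappa\delta m+4m^{3/4}.\tag{9}$$
A *random sample from $\mathcal C$* has independent entries with law $\mu_{\mathcal C}$.

**Step 1: If $\mathcal C$ is relevant and $K\le e^{O(w)}$, a random $K$-sample is spread with probability $1-o(1)$.**

Take $\delta=\delta(\mathcal C)$, so that $\mathbb E|X_{ab}|=\delta m$. We check that $\Pr[i\in X_{ab}\cap X_{cd}]\le\kappa p_i$ for each $i$.

If $a\ne c$ and $b\ne d$, this probability is $p_i^2\le\kappa p_i$. Otherwise the two pairs share one vector. Writing $(u_e)_{e\in\mathbb F_q}$ for the law of coordinate $i$, the probability is then $\sum_e u_e(1-u_e)^2$. For $e\neq e'$,
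$$u_e(1-u_e)-u_{e'}(1-u_{e'})=(u_e-u_{e'})(1-u_e-u_{e'}).$$
So the sequences $u_e(1-u_e)$ and $1-u_e$ are oppositely ordered. Chebyshev's sum inequality gives
$$\sum_eu_e(1-u_e)^2\le\frac1q\Big(\sum_eu_e(1-u_e)\Big)\Big(\sum_e(1-u_e)\Big)=\kappa p_i .$$
Hence $\mathbb E|X_{ab}\cap X_{cd}|\le\kappa\delta m$.

Each cardinality in (9) is a sum over $i$ of a $[0,1]$-valued function of the $i$-th coordinates of at most four independent vectors. Reveal these vectors one at a time. Given the earlier ones, the next conditional expectation is a function of the new vector of the form in Lemma 5(ii). Taking $t=m^{3/4}$, the cardinality is within $4m^{3/4}$ of its mean except with probability at most $8e^{-\lambda\sqrt m/q}$. Since $w=o(\sqrt m)$, a union bound over the at most $2K^4$ cardinalities completes the step.

**Step 2: With probability $1-o(1)$ over $\mathcal T$, every relevant $\mathcal C$ satisfies**
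$$\Pr_{x,y\sim\mu_{\mathcal C}}[X(x,y)\text{ contains a term}]\le1/5.\tag{10}$$

Fix a spread $m^2$-sample, and count the terms lying in at least one $X_{ab}$. This count is binomial. By (8), its mean is at most $m^4(\delta_1/\theta+o(1))^w$, which is at most $1/e$ for large $m$. So the count is at least $m^4/10$ with probability at most $e^{-m^4/10}$. There are only $q^{2m^3}$ samples of this size. Hence, with probability $1-o(1)$, the count is below $m^4/10$ for every spread $m^2$-sample.

Fix such a $\mathcal T$ and a relevant $\mathcal C$, and draw a random $m^2$-sample from $\mathcal C$. Whenever $X_{ab}$ contains a term, let $T_{ab}$ be the first one in some fixed order. If $(c,d)\ne(a,b)$, one of $x^c,y^d$ is independent of all the other vectors involved in the two pairs. Conditioning on those other vectors and using Lemma 5(iii),
$$\Pr[T_{ab}\text{ exists and }T_{ab}\subseteq X_{cd}]\le e^{-\lambda w}.$$
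We have $m^8e^{-\lambda w}\to0$. So, with probability $1-o(1)$, the sample is spread and the terms $T_{ab}$ are all distinct. In that event, fewer than $m^4/10$ of the $m^4$ sets $X_{ab}$ contain a term. Taking expectations, the probability in (10) is at most $1/10+o(1)$.

**Step 3: A fixed large sample is very unlikely to be bad.**

From now on, let $K=\lceil\alpha^{-w}\rceil$. Call a $K$-sample *bad* for $\mathcal T$ if all of the following hold:

- it is spread;
- at least half of the $K^2$ sets $X_{ab}$ contain no term;
- no $X_{ab}$ contains exactly one term.

Fix a spread $K$-sample, with $\delta$ as in (9). Call a $w$-set *private* if it lies in $X_{ab}$ for exactly one pair $(a,b)$. The number of private terms in $X_{ab}$ is binomial. Denote its mean by $\pi_{ab}$. By (8) and (9),
$$\pi_{ab}\ge(\delta/\theta-o(1))^w-K^2(\kappa\delta/\theta+o(1))^w .$$
Since $\alpha^2>\kappa$, the second term is negligible compared with the first. So there is a number $\pi=(\delta_0/\theta-o(1))^w$, independent of the sample, with $\pi_{ab}\ge\pi$. Also $\pi_{ab}\le1/2$ for large $m$, because $\delta_1<\theta$. Thus $X_{ab}$ contains exactly one private term with probability at least $\pi_{ab}(1-\pi_{ab})\ge\pi/2$.

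These events are independent of each other and of the non-private terms. Condition on the non-private terms. For the sample to be bad, at least $K^2/2$ of the sets $X_{ab}$ must contain no non-private term, and none of those sets may contain exactly one private term. Hence
$$\Pr_{\mathcal T}[\text{the sample is bad}]\le(1-\pi/2)^{K^2/2}\le e^{-K^2\pi/4}.\tag{11}$$
This bound holds trivially for samples that are not spread.

**Step 4: Choice of $\mathcal T$.**

In case (a), (7) shows that $K\pi$ grows faster than any power of $m$. There are $q^{2Km}$ samples. By (11) and a union bound, with probability $1-o(1)$ no sample is bad.

In case (b), (7) shows that $K^2\pi$ grows faster than any power of $m$. Fix a relevant subspace $\mathcal C$, and note that $\mu_{\mathcal C}$ does not depend on $\mathcal T$. Let $Q_{\mathcal C}(\mathcal T)$ be the probability that a random $K$-sample from $\mathcal C$ is bad. By (11) and Markov's inequality,
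$$\Pr_{\mathcal T}[Q_{\mathcal C}(\mathcal T)\ge1/2]\le2e^{-K^2\pi/4}.$$
There are at most $q^{m^2}$ subspaces. So, with probability $1-o(1)$, we have $Q_{\mathcal C}(\mathcal T)<1/2$ for all relevant subspaces.

In either case, fix a family $\mathcal T$ with the property just obtained and with the property of Step 2. Let $\mathcal C$ be relevant, and also a subspace in case (b). By Step 1, (10) and Markov's inequality, a random $K$-sample from $\mathcal C$ meets the first two conditions for being bad with probability at least $3/5-o(1)$. It is bad with probability less than $1/2$. So some sample from $\mathcal C$ fails the third condition, which means that $\mathcal T$ catches $\mathcal C$. ∎

## Appendix E. Proof of the Upper Bounds in Theorem 2

Fix $\lambda>0$ and $\zeta<1$, with $\zeta>\sqrt\kappa$ for arbitrary schemes and $\zeta>\kappa$ for linear schemes. Let $m$ be large. For each $j\in[k]$, let $\mathcal T_j$ be the family that the corresponding part of Lemma 6 gives for the interval $[\kappa\zeta^j,\kappa\zeta^{j-1}]$.

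Define $\mathcal H$ by making $R$ a request set if, for some $j$, it contains exactly one member of $\mathcal T_j$. Let $\rho(B)$ count the indices $j$ for which $B$ contains a member of $\mathcal T_j$. If $R$ contains a unique member of $\mathcal T_j$, then deleting an element of that member lowers $\rho$. Lemma 2(b) therefore gives $\eta(\mathcal H)\le k$.

Consider a scheme of length $\ell$ for $\mathcal H$. Let $\mathcal C$ be a largest fibre of its encoder, taken to be the kernel in the linear case. Then $|\mathcal C|\ge q^{m-\ell}$. By Lemma 1, no $\mathcal T_j$ catches $\mathcal C$. The $k$ intervals cover $[\kappa\zeta^k,\kappa]$ and $\delta(\mathcal C)\le\kappa$, so
$$\delta(\mathcal C)<\kappa\zeta^k.\tag{12}$$
For independent $x,y\sim\mu_{\mathcal C}$, Fano's inequality gives
$$H(x_i)=H(x_i\mid y_i)\le h_q(p_i)\ln q.\tag{13}$$

*Arbitrary schemes.* By Lemma 5(i), (12), (13) and the concavity of $h_q$,
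$$(m-\ell)\ln q-\lambda qm\le H(\mu_{\mathcal C})\le\sum_{i=1}^m H(x_i)\le m\,h_q(\kappa\zeta^k)\ln q .$$
Hence
$$\limsup_{m\to\infty}\Big(1-\frac{\beta_q(m,k)}m\Big)\le h_q(\kappa\zeta^k)+\frac{\lambda q}{\ln q}.$$
Letting $\lambda\to0$ and $\zeta\to\sqrt\kappa$ proves the upper bound in (2).

*Linear schemes.* Fix $\gamma>\kappa^k$. Choose $\zeta\in(\kappa,1)$ with $\zeta^k<\gamma$, and then choose $\lambda>0$ with
$$\lambda q<\gamma\big(1-h_q(\kappa\zeta^k/\gamma)\big)\ln q.\tag{14}$$
Suppose that $r=\dim\mathcal C\ge\gamma m$. Let $I$ be an information set of $\mathcal C$, that is, a set of $r$ coordinates that determine each word of $\mathcal C$. By (12), the average of $p_i$ over $I$ is at most $m\delta(\mathcal C)/r<\kappa\zeta^k/\gamma<\kappa$. Lemma 5(i), (13) and concavity now give
$$r\ln q-\lambda qm\le H(\mu_{\mathcal C})\le\sum_{i\in I}H(x_i)\le r\,h_q(\kappa\zeta^k/\gamma)\ln q .$$
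Since $r\ge\gamma m$, this contradicts (14). So $m-\ell\le\dim\mathcal C<\gamma m$ for all large $m$. As $\gamma>\kappa^k$ was arbitrary, the upper bound in (1) follows. ∎
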